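# How Many Clusterings Are Needed to Approximate All Norms in Correlation Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Li, and Ye showed that every correlation clustering instance has a single clustering that is $63.3$-approximate for all monotone symmetric norms of the disagreement vector. We ask what becomes possible with a short list of clusterings, from which each norm may pick its favorite.

The answer changes sharply at ratio $2$. On every instance, $O(\epsilon^{-1}\log(1/\epsilon))$ clusterings approximate all $\ell_p$ norms and all top-$k$ norms within $2+\epsilon$, regardless of the number $n$ of vertices. At ratio $2$, no bounded number suffices for either family.

For every fixed ratio in $(1,2)$, the worst-case length of the list is $\Theta(\log\log n)$ for $\ell_p$ norms, $\Theta(\log n)$ for top-$k$ norms, and $n^{\Theta(1)}$ for monotone symmetric norms. The last bound persists for all ratios below $1+\sqrt2$.

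Our main tool is a polynomial time procedure that turns any clustering into one that is $O(\epsilon^{-6})$-approximate for all monotone symmetric norms, while increasing none of these norms by a factor of more than $2+\epsilon$. The constant $2$ is optimal here as well.

## 1 Introduction

In correlation clustering, introduced by Bansal, Blum, and Chawla [BBC04], we are given a graph $G$ on a set $V$ of $n$ vertices and must partition $V$ into clusters. A pair of vertices is *in disagreement* if it is an edge between two clusters or a non-edge inside a cluster. The *disagreement vector* $\mathrm{cost}_{\mathcal C}$ of a clustering $\mathcal C$ counts the pairs in disagreement at each vertex.

The classical objective is the $\ell_1$ norm of this vector. Puleo and Milenkovic [PM16] proposed minimizing other norms, and Kalhan, Makarychev, and Zhou [KMZ19] gave a $5$-approximation for each $\ell_p$ norm. Davies, Moseley, and Newman [DMN24] discovered that one clustering can be $O(1)$-approximate for all $\ell_p$ norms at once. Cao, Li, and Ye [CLY24] lowered the ratio to $63.3$ and extended it to all monotone symmetric norms. Their proof goes through the top-$k$ norms, which sum the $k$ largest coordinates. For a single clustering, approximating the top-$k$ norms is equivalent to approximating all monotone symmetric norms [GM06, CS19].

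Some loss is unavoidable with one clustering. Consider a star, the motivating example in [DMN24]. Its center pays about $n/2$ in the $\ell_\infty$ optimum, but $n-o(n)$ in every clustering that is $O(1)$-approximate for $\ell_1$. Such a conflict can be resolved by offering more than one clustering. How good a ratio can a bounded number of clusterings achieve in general? Do the three families of norms still behave alike?

A list of solutions that serves a family of objectives is called a *portfolio* by Gupta, Moondra, and Singh [GMS23, GMS25]. Every problem with $n$-dimensional cost vectors has $(1+\epsilon)$-approximate portfolios of size $O(\epsilon^{-1}\log n)$ for top-$k$ norms [GM06] and for $\ell_p$ norms [GGKT08, GMS23]. Size $n^{O(1/\epsilon)}$ suffices for monotone symmetric norms [GMS25, Lemma 4], by an argument extending [CS19]. For general cost vectors, a portfolio for top-$k$ norms can be poor for other symmetric norms [GMS25]. In graph clustering, Gan et al. [GGVWZ19] studied small families of solutions that cover all values of a resolution parameter. We know of no earlier work on portfolios of size greater than one that is specific to norms of the disagreement vector.

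### 1.1 Our results

Let $\mathsf{Lp}$, $\mathsf{Top}$ and $\mathsf{Sym}$ denote the families of $\ell_p$ norms with $p\in[1,\infty]$, top-$k$ norms, and monotone symmetric norms. Let $\mathrm{opt}_f=\min_{\mathcal C}f(\mathrm{cost}_{\mathcal C})$.

**Definition 1.1.** A set of clusterings is an *$\alpha$-portfolio* for a family $F$ if, for every $f\in F$, it contains a clustering $\mathcal C$ with $f(\mathrm{cost}_{\mathcal C})\le\alpha\cdot\mathrm{opt}_f$. We write $\Pi_F(\alpha,n)$ for the size of a smallest $\alpha$-portfolio, maximized over graphs with $n$ vertices.

Our first theorem gives the upper bounds.

**Theorem 1.2.** Let $\epsilon\in(0,1/4)$. Every instance has

(a) a $(2+\epsilon)$-portfolio for $\mathsf{Lp}\cup\mathsf{Top}$ of size $O(\epsilon^{-1}\log(1/\epsilon))$;

(b) a $(1+\epsilon)$-portfolio for $\mathsf{Lp}$ of size $O(\epsilon^{-1}\log(1/\epsilon)\cdot\log(\epsilon^{-1}\log n))$.

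Both the ratio $2$ in (a) and the dependence on $n$ in (b) are optimal.

**Theorem 1.3.**

(a) For fixed $\alpha\in(1,2)$, $\Pi_{\mathsf{Top}}(\alpha,n)=\Omega(\log n)$. Moreover, $\Pi_{\mathsf{Top}}(2,n)=\Omega(\sqrt{\log n})$ and $\sup_n\Pi_{\mathsf{Top}}(2+\epsilon,n)=\Omega(\log(1/\epsilon))$.

(b) For fixed $\alpha\in(1,2)$, $\Pi_{\mathsf{Lp}}(\alpha,n)=\Omega(\log\log n)$. Moreover, $\Pi_{\mathsf{Lp}}(2,n)=\Omega(\sqrt{\log\log n})$.

(c) For fixed $\alpha\in(1,1+\sqrt2)$, $\Pi_{\mathsf{Sym}}(\alpha,n)=n^{\Omega(1)}$.

Together with the general upper bounds quoted above, the two theorems give the following values of $\Pi_F(\alpha,n)$ for fixed $\alpha$.

| Ratio | $\mathsf{Lp}$ | $\mathsf{Top}$ | $\mathsf{Sym}$ |
|---|---|---|---|
| $1<\alpha<2$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ | $n^{\Theta(1)}$ |
| $\alpha=2$ | unbounded | unbounded | $n^{\Theta(1)}$ |
| $2<\alpha<1+\sqrt2$ | $O(1)$ | $O(1)$ | $n^{\Theta(1)}$ |

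The threshold $2$ comes from the next result. It shows that a clustering chosen for one objective can be made safe for all others.

**Theorem 1.4.** Let $\epsilon\in(0,1/4)$. Given $G$ and any clustering $\mathcal C$, one can compute in polynomial time a clustering $\mathcal E$ such that, for every $f\in\mathsf{Sym}$,
$$f(\mathrm{cost}_{\mathcal E})\le(2+\epsilon)f(\mathrm{cost}_{\mathcal C})\qquad\text{and}\qquad f(\mathrm{cost}_{\mathcal E})\le O(\epsilon^{-6})\cdot\mathrm{opt}_f .$$
The factor $O(\epsilon^{-6})$ cannot be replaced by a constant smaller than $1/(2\epsilon)$, even with unlimited time.

These results compare with earlier work as follows.

1. For $\ell_p$ and top-$k$ norms, the ratio achievable with a bounded number of clusterings drops from the $63.3$ implied by [CLY24] to the optimal $2+\epsilon$.
2. For $\ell_p$ norms at ratio $1+\epsilon$, the portfolio is exponentially smaller than the general $O(\log n)$ bound.
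3. The equivalence between top-$k$ and symmetric norms fails badly for portfolios of clusterings. At ratio $2.4$, one family needs constantly many clusterings and the other needs polynomially many.

Theorem 1.2 is an existence statement, since its proof starts from optimal clusterings. For ratios below $4/3$, even the $\ell_\infty$ objective alone is NP-hard to approximate [CGL20]. We do not determine the exact growth at $\alpha=2$, the best dependence on $\epsilon$, or the best ratio achievable by a single clustering. By Theorem 1.3(c), that last ratio is at least $1+\sqrt2$.

### 1.2 Overview of Techniques

**Taming.** We use the clustering $\mathcal A$ of [CLY24] as a reference. To repair a clustering $\mathcal C$, we dissolve those clusters in which almost all vertices are far better off in $\mathcal A$. Each of the few remaining vertices, such as the center of a star, is placed in a cluster resembling the one it lost. Its extra cost is roughly bounded by what any former cluster-mate paid in $\mathcal C$, which gives the factor $2$. If these vertices form only an $\epsilon^{3p}$ fraction of their cluster, the $\ell_p$ norm hardly notices the extra cost.

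**Splicing.** Among clusterings that are $O(1)$-approximate for a whole family, each $\ell_p$ or top-$k$ norm is sensitive only to a window of cost scales. Norms that are far apart have disjoint windows. We combine their solutions by taking large clusters from one and small clusters from another, so that one clustering serves arbitrarily many norms.

At ratio $2+\epsilon$, this applies to the entire family at once. At ratio $1+\epsilon$, it applies to each range $[p,2p]$ of exponents, and only $O(\log\log n)$ such ranges matter.

**Lower bounds.** All lower bounds use one gadget, in which a few hubs can be helped only by hurting many other vertices. We place copies of it at different scales.

**Organization.** Section 2 sets up notation. Section 3 describes taming and proves the upper bound in Theorem 1.4. Section 4 proves Theorem 1.2, and Section 5 proves the lower bounds.

## 2 Preliminaries

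We assume $n\ge3$. Let $N(v)$ be the neighborhood of $v$, including $v$ itself. The cluster of $v$ in a clustering $\mathcal C$ is $C(v)$, and similarly for other letters. Thus $\mathrm{cost}_{\mathcal C}(v)=|N(v)\triangle C(v)|$.

Define the vector $\mathrm{dist}_{\mathcal C,\mathcal D}$ by $\mathrm{dist}_{\mathcal C,\mathcal D}(v)=|C(v)\triangle D(v)|$. It satisfies the triangle inequality in each coordinate, and
$$|\mathrm{cost}_{\mathcal C}-\mathrm{cost}_{\mathcal D}|\le\mathrm{dist}_{\mathcal C,\mathcal D}\le\mathrm{cost}_{\mathcal C}+\mathrm{cost}_{\mathcal D}.\tag{1}$$
For a vector $x\ge0$ and a number $\tau>0$, the vector $\min(x,\tau)$ is the coordinatewise minimum. The vector $x^{>\tau}$ keeps the coordinates that exceed $\tau$ and is zero elsewhere.

We need one earlier result on correlation clustering. The value of its constant does not matter.

**Theorem 2.1** ([CLY24, Theorem 1.2]). Let $\kappa=63.3$. One can compute in polynomial time a clustering $\mathcal A$ with $f(\mathrm{cost}_{\mathcal A})\le\kappa\cdot\mathrm{opt}_f$ for all $f\in\mathsf{Sym}$.

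We fix this $\mathcal A$ and write $a=\mathrm{cost}_{\mathcal A}$. We assume $a\ne0$, since otherwise $\mathcal A$ is optimal for every norm.

If a nonnegative square matrix $W$ has all row and column sums at most $\lambda$, then
$$f(Wx)\le\lambda f(x)\qquad\text{for all }f\in\mathsf{Sym}\text{ and }x\ge0.\tag{2}$$
Indeed, $W/\lambda$ is entrywise at most a doubly stochastic matrix, which is a convex combination of permutation matrices. The following consequence plays the role of the coefficient bounds in [CLY24].

**Lemma 2.2.** Suppose that each vertex *charges* some set of vertices. Let $r(v)$ be the number of vertices that charge $v$, and $r'(u)$ the number of vertices that $u$ charges. Let $w\ge0$ and $\lambda>0$. If $\max\{r(v),r'(u)\}\le\lambda w(u)$ whenever $u$ charges $v$, then $f(r)\le\lambda f(w)$ for all $f\in\mathsf{Sym}$.

*Proof.* Let $W_{vu}=1/w(u)$ if $u$ charges $v$, and $W_{vu}=0$ otherwise. Then $r=Ww$. Row $v$ has $r(v)$ nonzero entries, each at most $\lambda/r(v)$. Column $u$ has $r'(u)$ nonzero entries, each at most $\lambda/r'(u)$. Now apply (2). ∎

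## 3 Taming a Clustering

This section proves the following lemma.

**Lemma 3.1.** Let $0<\epsilon\le1/6$ and $0<\gamma\le\epsilon^3$. Given a clustering $\mathcal C$ with disagreement vector $c$, Algorithm 1 returns a clustering $\mathcal E$ whose disagreement vector $e$ satisfies, for all $f\in\mathsf{Sym}$ and $p\in[1,\infty)$:

(a) $f(e)\le(2+14\epsilon)f(c)$ and $\|e\|_p\le(1+11\epsilon+3\gamma^{1/p})\|c\|_p$;

(b) $f(e)\le8\epsilon^{-3}\gamma^{-1}f(a)$ and $\|e\|_p\le8\epsilon^{-3}\gamma^{-1/p}\|a\|_p$.

*Proof of the upper bound in Theorem 1.4.* Take $\gamma=\epsilon^3$, use Theorem 2.1, and rescale $\epsilon$ by $14$. Every step of Algorithm 1 takes polynomial time. ∎

### 3.1 Algorithm

**Notation.** Let $\delta=\mathrm{dist}_{\mathcal C,\mathcal A}$, $\sigma(v)=\max\{|C(v)|,|A(v)|\}$ and $\epsilon'=\epsilon/(1-\epsilon)$.

Clusters $T\in\mathcal C$ and $S\in\mathcal A$ are *twins* if $|T\triangle S|\le\epsilon\max\{|T|,|S|\}$. In that case $|T\cap S|\ge(1-\epsilon)\max\{|T|,|S|\}$. Each of them therefore contains a strict majority of the other, and no cluster has two twins. Every $u\in T\triangle S$ has $T\cap S\subseteq C(u)\triangle A(u)$, so
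$$|T\triangle S|\le\epsilon'|T\cap S|\le\epsilon'\delta(u)\qquad\text{for twins }T,S\text{ and }u\in T\triangle S.\tag{3}$$

A vertex $v$ is *settled* if $C(v)$ and $A(v)$ are twins. An unsettled vertex has $\delta(v)>\epsilon\sigma(v)$. We call it *cheap* if $a(v)\le\epsilon\delta(v)$, and *costly* otherwise. Using (1), we get
$$c(v)\ge(1-\epsilon)\delta(v)\ \text{ for cheap }v,\qquad a(v)>\epsilon^2\sigma(v)\ \text{ for costly }v.\tag{4}$$

A cluster $T\in\mathcal C$ is *dissolved* if it has no twin and at most $\gamma|T|$ costly vertices. The costly vertices of dissolved clusters are *stranded*.

A cheap vertex $v$ *returns* if $C(v)$ has a twin, or $C(v)$ is dissolved, or $|C(v)|\le\epsilon|A(v)|$. Let $R$ be the set of returning vertices. Under the third condition we have $\delta(v)\ge(1-\epsilon)|A(v)|$, and hence
$$|C(v)|\le\epsilon'\delta(v).\tag{5}$$
A vertex that neither returns nor is stranded *stays*. No vertex of a dissolved cluster stays.

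> **Algorithm 1** (Taming).
>
> 1. Create a bin for each cluster of $\mathcal C$ and each cluster of $\mathcal A$, letting twins share a bin.
> 2. Put each returning vertex $v$ in the bin of $A(v)$, and each staying vertex $v$ in the bin of $C(v)$.
> 3. For each dissolved $T$, choose $S\in\mathcal A$ minimizing $|S\triangle T|$. If $|S\triangle T|\le(1-\epsilon)|T|$, put the stranded vertices of $T$ in the bin of $S$, and say that $S$ *hosts* $T$. Otherwise put them in the bin of $T$.
> 4. Return the nonempty bins as $\mathcal E$.

**Claim 3.2.** If $S$ hosts $T$, then $S$ has no twin, hosts no other cluster, and receives at most $\epsilon^2|S|$ stranded vertices.

*Proof.* The hosting condition is equivalent to $|S\cap T|\ge|S\setminus T|+\epsilon|T|$. So $T$ contains a strict majority of $S$, which determines $T$. A twin of $S$ would have to equal $T$, but $T$ has no twin. Finally, $|S|\ge\epsilon|T|$ gives $\gamma|T|\le\epsilon^2|S|$. ∎

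### 3.2 Bounding the Cost against $\mathcal C$

We treat the three kinds of vertices in turn.

**Claim 3.3.** Every returning vertex $v$ has $e(v)\le(1+6\epsilon)c(v)$.

*Proof.* Let $S=A(v)$. We first show that $|E(v)\triangle S|\le(1+3\epsilon)\delta(v)$.

If $S$ has a twin $T$, then $T\cap S\subseteq E(v)\subseteq T\cup S$. Since $v$ is unsettled, it lies in $T\triangle S$, and the bound follows from (3).

Otherwise $E(v)$ consists of $S\cap R$ and at most $\epsilon^2|S|\le\epsilon\delta(v)$ stranded vertices. The set $S\setminus E(v)$ has at most $\delta(v)$ elements outside $C(v)$. It has at most $\epsilon'\delta(v)$ elements inside $C(v)$, whichever reason made $v$ return:

- If $C(v)$ has a twin $S'$, these elements lie in $C(v)\triangle S'$, as does $v$. So (3) applies.
- If $C(v)$ is dissolved, these elements are stranded. There are at most $\gamma\sigma(v)\le\epsilon^2\delta(v)$ of them.
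- In the third case, (5) applies.

Since $\epsilon+\epsilon'\le3\epsilon$, the bound follows. Now (1) and (4) give
$$e(v)\le a(v)+(1+3\epsilon)\delta(v)\le\frac{1+4\epsilon}{1-\epsilon}\,c(v)\le(1+6\epsilon)c(v).\qquad∎$$

**Claim 3.4.** There is a vector $r\ge0$ such that $e(v)\le c(v)+r(v)$ for every staying vertex $v$, and $f(r)\le5\epsilon f(c)$ for all $f\in\mathsf{Sym}$.

*Proof.* Let $u$ charge a staying vertex $v$ if $u\in E(v)\triangle C(v)$ and the pair $uv$ is in disagreement in $\mathcal E$. With $r$ and $r'$ as in Lemma 2.2, we have $e(v)\le c(v)+r(v)$.

Suppose that $u$ charges $v$, and let $T=C(v)$. There are two cases.

- If $T$ has no twin, then $E(v)=T\setminus R$, so $u\in T\cap R$. Since $T$ is not dissolved, (5) holds for $u$. Thus $r(v)\le|T|\le\epsilon'\delta(u)$.
- If $T$ has a twin $S$, then $E(v)=(T\setminus R)\cup(S\cap R)$, so $E(v)\triangle T=R\cap(T\triangle S)$. By (3), $r(v)\le|T\triangle S|\le\epsilon'\delta(u)$.

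In both cases $u$ returns, and in particular $u$ is cheap.

Next we bound $r'(u)$. If $v$ is settled, we are in the second case, and $u\in E(v)$ holds exactly when $u\in S=A(v)$. The pair $uv$ is then also in disagreement in $\mathcal A$. So $u$ charges at most $a(u)\le\epsilon\delta(u)$ settled vertices.

If $v$ is unsettled, it lies in the set $T$ of the first case or in the set $T\triangle S$ of the second. For a fixed $u$ there are at most two such sets, one determined by $C(u)$ and one by $A(u)$. Each has size at most $\epsilon'\delta(u)$.

Hence $r(v)$ and $r'(u)$ are both at most $3\epsilon'\delta(u)\le3\epsilon(1-\epsilon)^{-2}c(u)\le5\epsilon c(u)$. Lemma 2.2 completes the proof. ∎

For a stranded vertex $v$, let $y(v)$ be the minimum of $c(u)$ over the cheap vertices $u\in C(v)$. Let $y$ be zero on all other vertices.

**Claim 3.5.** Every stranded vertex $v$ has $e(v)\le c(v)+(1+3\epsilon)y(v)$.

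*Proof.* Let $T=C(v)$, and let $u\in T$ attain the minimum in $y(v)$.

If $S$ hosts $T$, then $S\cap T\subseteq E(v)\subseteq S\cup T$. So $|E(v)\triangle T|\le|S\triangle T|\le\delta(u)$, by the choice of $S$. If $T$ has no host, then $E(v)\subseteq T$ and $|T|<\delta(u)/(1-\epsilon)$.

In both cases, (4) gives $|E(v)\triangle T|\le(1-\epsilon)^{-2}c(u)\le(1+3\epsilon)y(v)$. ∎

*Proof of Lemma 3.1(a).* The three claims give $e\le(1+6\epsilon)c+r+(1+3\epsilon)y$. Therefore
$$f(e)\le(1+11\epsilon)f(c)+(1+3\epsilon)f(y).$$
In a dissolved cluster, the ratio of stranded to cheap vertices is at most $\gamma/(1-\gamma)\le2\gamma\le1$. So $y$ is dominated by a permutation of $c$, and $f(y)\le f(c)$. The same count gives $\|y\|_p^p\le2\gamma\|c\|_p^p$. Both bounds follow. ∎

### 3.3 Bounding the Cost against $\mathcal A$

*Proof of Lemma 3.1(b).* Let $M$ be the set of unsettled vertices that do not return. Let $w$ equal $\sigma$ on $M$ and zero elsewhere.

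For $v\in M$, the set $E(v)$ lies in the union of $C(v)$ with its twin or host, if it has one. So $|E(v)|\le2|C(v)|\le2w(v)$, and $\mathrm{dist}_{\mathcal E,\mathcal A}(v)\le3w(v)$.

Every $v\notin M$ is in the bin of $A(v)$, so $\mathcal E$ and $\mathcal A$ induce the same partition of $V\setminus M$. For such $v$,
$$\mathrm{dist}_{\mathcal E,\mathcal A}(v)\le|A(v)\cap M|+|E(v)\cap M|\le\sum_{u\in A(v)}\frac{w(u)}{|A(v)|}+2\sum_{u\in E(v)}\frac{w(u)}{|E(v)|}.$$
Averaging over the clusters of a partition is a doubly stochastic map. Thus (1) and (2) give $f(e)\le f(a)+6f(w)$.

It remains to bound $w$. On costly vertices, $w\le\epsilon^{-2}a$ by (4).

Now let $v\in M$ be cheap, and let $T=C(v)$. Since $v$ does not return, $\sigma(v)\le|T|/\epsilon$ and $T$ has $j>\gamma|T|$ costly vertices. By (4), each of these costly vertices $u$ satisfies $w(v)\le\epsilon^{-3}a(u)$. Divide the cheap vertices of $T\cap M$ into at most $\lceil(|T|-j)/j\rceil<1/\gamma$ groups of size at most $j$. Map each group injectively into the costly vertices of $T$.

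Doing this in every cluster writes the cheap part of $w$ as a sum of at most $1/\gamma$ vectors. They have disjoint supports, and each is dominated by a permutation of $\epsilon^{-3}a$. Hence
$$f(w)\le(\epsilon^{-2}+\epsilon^{-3}\gamma^{-1})f(a),\qquad\|w\|_p\le(\epsilon^{-2}+\epsilon^{-3}\gamma^{-1/p})\|a\|_p .$$
Part (b) follows because $1+6\epsilon^{-2}\le2\epsilon^{-3}$. ∎

## 4 Small Portfolios for Top-$k$ and $\ell_p$ Norms

Throughout this section, $(f_s)_{s\in I}$ is one of the following families.

- $f_s=\mathrm{top}_s$ and $I=[1,n]$, where we interpolate linearly between integer values of $s$. Then $f_s\in\mathsf{Sym}$. For each $x$, the value $f_s(x)$ is nondecreasing in $s$, and $f_s(x)/s$ is nonincreasing.
- $f_s=\|\cdot\|_{1/s}$ and $I$ is a compact subinterval of $(0,1]$. For each $x\neq0$, the function $\ln f_s(x)$ is differentiable in $s$, and it is convex by Hölder's inequality.

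Let $\Phi(s)=f_s(a)$. For $L\ge1$, a clustering $\mathcal C$ is *$L$-tame* if $f_s(\mathrm{cost}_{\mathcal C})\le L\Phi(s)$ for all $s\in I$.

**Lemma 4.1.** Let $0<\epsilon\le1/6$ and $L\ge1$. There is a set $\mathcal P$ of $O(\epsilon^{-1}\log(L/\epsilon))$ clusterings with the following property. For every $s\in I$ and every $L$-tame $\mathcal C$, some $\mathcal E\in\mathcal P$ has $f_s(\mathrm{cost}_{\mathcal E})\le(1+3\epsilon)f_s(\mathrm{cost}_{\mathcal C})$.

*Proof of Theorem 1.2.* It suffices to obtain the ratios $2+O(\epsilon)$ and $1+O(\epsilon)$ for $\epsilon\le1/6$. Let $p_0=\epsilon^{-1}\ln n$. For $p\ge p_0$ we have $\|x\|_p\le\|x\|_{p_0}\le\exp(\epsilon)\|x\|_p$, so we only need to serve exponents $p\le p_0$.

For (a), apply Lemma 3.1 with $\gamma=\epsilon^3$ to an optimal clustering for each norm. The result is $(2+14\epsilon)$-approximate for that norm and $8\epsilon^{-6}$-tame for both families. Apply Lemma 4.1 to the top-$k$ norms and to the $\ell_p$ norms with $I=[1/p_0,1]$, and take the union of the two sets.

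For (b), cover $[1/p_0,1]$ by $O(\log p_0)$ intervals $I=[2^{-i-1},2^{-i}]$. If $1/p\in I$, apply Lemma 3.1 with $\gamma=\epsilon^{3p}$ to an optimal clustering for $\ell_p$. The result is $(1+12\epsilon)$-approximate for $\ell_p$. It is $8\epsilon^{-9}$-tame on $I$, because $\gamma^{-1/q}\le\epsilon^{-6}$ whenever $q\ge p/2$. Apply Lemma 4.1 to each interval and take the union. ∎

The rest of the section proves Lemma 4.1.

### 4.1 Splicing Two Clusterings

**Lemma 4.2.** Let $\mathcal C,\mathcal D$ be clusterings, $\delta=\mathrm{dist}_{\mathcal C,\mathcal D}$ and $\tau>0$. There is a clustering $\mathcal E=\mathrm{Splice}(\mathcal C,\mathcal D,\tau)$ such that

(a) $\mathrm{dist}_{\mathcal E,\mathcal C}\le5\min(\delta,\tau)$;

(b) $f(\mathrm{dist}_{\mathcal E,\mathcal D})\le2f(\delta^{>\tau})$ for all $f\in\mathsf{Sym}$.

*Proof.* Let $U$ be the union of the clusters of $\mathcal C$ with more than $2\tau$ vertices. Define
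$$E(v)=\begin{cases}C(v)&\text{if }v\in U,\\ D(v)\setminus U&\text{if }v\notin U\text{ and }|D(v)|\le3\tau,\\ C(v)\cap D(v)&\text{otherwise.}\end{cases}$$
These sets form a partition of $V$, and $C(v)\cap D(v)\subseteq E(v)\subseteq C(v)\cup D(v)$ for all $v$. So $\mathrm{dist}_{\mathcal E,\mathcal C}$ and $\mathrm{dist}_{\mathcal E,\mathcal D}$ are both at most $\delta$. Furthermore, $\mathrm{dist}_{\mathcal E,\mathcal C}(v)$ is zero on $U$ and at most $|C(v)|+|E(v)|\le5\tau$ outside $U$. This proves (a).

Let $M=\{v:\delta(v)>\tau\}$. We claim that $E(v)\triangle D(v)\subseteq M$ for every $v\notin M$.

If $v\in U$, then $X=C(v)\cap D(v)$ has more than $\tau$ elements. Every $u\in C(v)\triangle D(v)$ has $X\subseteq C(u)\triangle D(u)$, and so $u\in M$.

If $v\notin U$, then $|D(v)|\le|C(v)|+\tau\le3\tau$, so $E(v)\triangle D(v)=D(v)\cap U$. Suppose that a vertex $u$ of this set is not in $M$. Then $C(u)\cap D(u)$ has more than $\tau$ elements, all in $D(v)\setminus C(v)$. This contradicts $v\notin M$, and the claim is proved.

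Let $u\in M$ charge $v\notin M$ if $u\in E(v)\triangle D(v)$, or equivalently $v\in E(u)\triangle D(u)$. For such a pair, $r(v)\le\tau<\delta(u)$ and $r'(u)\le\delta(u)$. Lemma 2.2 gives $f(r)\le f(\delta^{>\tau})$. By the claim, $\mathrm{dist}_{\mathcal E,\mathcal D}\le\delta^{>\tau}+r$, which proves (b). ∎

### 4.2 The Gap between Two Norms

We now measure how far apart two norms are on the given instance. Let $g=\ln\Phi$. For the top-$k$ family, define
$$\beta(s,r)=\begin{cases}g(s)-g(r)&\text{if }s\ge r,\\ (g(s)-\ln s)-(g(r)-\ln r)&\text{if }s\le r.\end{cases}$$
For the $\ell_p$ family, define $\beta(s,r)=g(s)-g(r)-g'(r)(s-r)$.

In both cases $\beta$ is continuous and nonnegative, $\beta(s,s)=0$, and
$$\beta(s,r')\ge\beta(s,r)+\beta(r,r')\qquad\text{whenever }r\text{ lies between }s\text{ and }r'.\tag{6}$$
For the first family, (6) is an equality. For the second, the left side exceeds the right by $(g'(r)-g'(r'))(s-r)\ge0$.

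**Lemma 4.3.** For every $r\in I$ and $\Lambda>0$, there is $\tau>0$ such that every $x\ge0$ with $f_r(x)\le\Lambda\Phi(r)$ satisfies
$$f_s(\min(x,\tau))\le\Lambda\exp(-\beta(s,r))\,\Phi(s)\quad\text{for all }s\le r,$$
$$f_s(x^{>\tau})\le\Lambda\exp(-\beta(s,r))\,\Phi(s)\quad\text{for all }s\ge r.$$

*Proof.* For the top-$k$ family, take $\tau=\Lambda\Phi(r)/r$. The first inequality then reads $f_s(\min(x,\tau))\le s\tau$, which is clear. Since $f_r(x)\le r\tau$, at most $r$ coordinates of $x$ exceed $\tau$. Their sum is at most $f_r(x)\le\Lambda\Phi(r)$, which gives the second inequality.

For the $\ell_p$ family, take $\tau=\Lambda\exp(g(r)-rg'(r))$. Let $z$ be the truncated vector in either inequality. In each coordinate, $z^{1/s}\le\tau^{1/s-1/r}x^{1/r}$. Therefore
$$f_s(z)\le\tau^{1-s/r}f_r(x)^{s/r}\le\Lambda\exp\big(g(r)+g'(r)(s-r)\big)=\Lambda\exp(-\beta(s,r))\,\Phi(s).\qquad∎$$

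Norms with a small gap can be served by a short list.

**Lemma 4.4.** Let $r<r'$ be points of $I$ with $\min\{\beta(r,r'),\beta(r',r)\}\le\Gamma$, and let $\Gamma'=\Gamma+\ln(\kappa L)$. There is a list of $O(\Gamma'/\epsilon)$ clusterings, all $L$-tame, with the following property. For each $s\in[r,r']$, one of them is within a factor $\exp(\epsilon)$ of the best $L$-tame clustering for $f_s$.

*Proof.* We begin with an observation. Take finitely many continuous nonincreasing functions on a compact interval, with values in a common interval of length $D$. Cut the domain into at most $D/\epsilon+1$ pieces, on each of which their lower envelope drops by at most $\epsilon$. A function that attains the envelope at the left end of a piece stays within $\epsilon$ of it on that piece. So $D/\epsilon+1$ of the functions approximate the envelope within $\epsilon$. By symmetry, the same holds for nondecreasing functions.

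For each $L$-tame $\mathcal C$, let $g_{\mathcal C}(s)=\ln f_s(\mathrm{cost}_{\mathcal C})$. Then $g-\ln\kappa\le g_{\mathcal C}\le g+\ln L$. We may subtract a common function from all $g_{\mathcal C}$ before using the observation.

Consider the top-$k$ family. If $\beta(r',r)\le\Gamma$, use the nondecreasing functions $g_{\mathcal C}$. If $\beta(r,r')\le\Gamma$, use the nonincreasing functions $g_{\mathcal C}(s)-\ln s$. In both cases we can take $D=\Gamma'$.

Now consider the $\ell_p$ family. By (6), the tangent to $g$ at one of the endpoints is within $\Gamma$ of $g$ on all of $[r,r']$. After subtracting this tangent, the functions $g_{\mathcal C}$ are convex and take values in a common interval of length $\Gamma'$. Their slopes are therefore at most $2\Gamma'/(r'-r)$ on the left half of $[r,r']$. Subtracting a linear function of that slope makes them nonincreasing there, with $D=2\Gamma'$. The right half is symmetric. ∎

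### 4.3 Wrapping up: Proof of Lemma 4.1

We cut $I$ into blocks and splice together solutions from every third block. For top-$k$ norms, the cut points are the standard discretizing sequence of a concave function from interpolation theory [BK91]. The use of residue classes is in the spirit of Baker's shifting technique [Bak94].

**The blocks.** Let $\rho=\epsilon/(27\kappa L)$ and $\Gamma=\ln(1/\rho)$. Start at $s_0=\min I$. Let $s_i$ be the first point $s>s_{i-1}$ with $\min\{\beta(s,s_{i-1}),\beta(s_{i-1},s)\}\ge\Gamma$, or $\max I$ if there is none. By (6), we reach $\max I$ after finitely many steps.

By continuity, the minimum equals $\Gamma$ on every block $[s_{i-1},s_i]$, except that it may be smaller on the last. Lemma 4.4 gives a list for each block. By repeating entries, we give all lists the same length $Q=O(\epsilon^{-1}\log(L/\epsilon))$.

**The clusterings.** Fix a residue modulo $3$ and a position $q\in[Q]$. Let $J_1,\dots,J_m$ be the blocks whose index has this residue, from left to right. Let $\mathcal C_j$ be the $q$-th clustering in the list of $J_j$.

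Two blocks lie between $J_j$ and $J_{j+1}$. Let $r_j$ be their common endpoint. By (6), for $s\in J_j$ and whenever the points are defined,
$$\beta(s,r_j)\ge\Gamma,\qquad\beta(r_j,r_{j+1})\ge\Gamma,\qquad\beta(s,r_i)\ge(j-i)\Gamma\ \text{ for }i<j.\tag{7}$$
Let $\tau_j$ be given by Lemma 4.3 for $r_j$ and $\Lambda=3L$. Define
$$\mathcal E_m=\mathcal C_m,\qquad\mathcal E_j=\mathrm{Splice}(\mathcal C_j,\mathcal E_{j+1},\tau_j)\quad\text{for }j=m-1,\dots,1,$$
and put $\mathcal E_1$ into $\mathcal P$. Over all residues and positions, this gives $|\mathcal P|\le3Q$.

**The analysis.** For $j<m$, let $\delta_j=\mathrm{dist}_{\mathcal C_j,\mathcal E_{j+1}}$. We show by downward induction that
$$f_{r_j}(\delta_j)\le3L\Phi(r_j).\tag{8}$$
By (1), $\delta_j\le\mathrm{cost}_{\mathcal C_j}+\mathrm{cost}_{\mathcal C_{j+1}}+\mathrm{dist}_{\mathcal C_{j+1},\mathcal E_{j+1}}$. By tameness, each of the first two terms has $f_{r_j}$-norm at most $L\Phi(r_j)$. The third term vanishes if $j=m-1$. Otherwise it is at most $5\min(\delta_{j+1},\tau_{j+1})$ by Lemma 4.2(a). By the induction hypothesis, Lemma 4.3 and (7), its norm is at most $15L\rho\,\Phi(r_j)\le L\Phi(r_j)$. This proves (8).

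Now let $s\in J_j$. Apply the triangle inequality along $\mathcal C_j,\mathcal E_j,\mathcal E_{j-1},\dots,\mathcal E_1$. Lemmas 4.2 and 4.3, together with (7) and (8), give
$$\begin{aligned}f_s(\mathrm{dist}_{\mathcal C_j,\mathcal E_1})&\le5f_s(\min(\delta_j,\tau_j))+2\sum_{i<j}f_s(\delta_i^{>\tau_i})\\&\le\Big(15\rho+6\sum_{i<j}\rho^{\,j-i}\Big)L\Phi(s)\ \le\ 27\rho L\Phi(s)\ \le\ \epsilon\cdot\mathrm{opt}_{f_s},\end{aligned}$$
where the first term is omitted if $j=m$. Hence $f_s(\mathrm{cost}_{\mathcal E_1})\le f_s(\mathrm{cost}_{\mathcal C_j})+\epsilon\cdot\mathrm{opt}_{f_s}$.

Finally, given $s\in I$, choose the residue of a block containing $s$, and the position that serves $s$ in that block's list. The corresponding member of $\mathcal P$ is within a factor $\exp(\epsilon)+\epsilon\le1+3\epsilon$ of every $L$-tame clustering. ∎

## 5 Lower Bounds

The instances below are disjoint unions of gadgets. Adding isolated vertices does not affect the arguments, so it suffices to bound the number of vertices from above.

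### 5.1 The Gadget

Let $t,d,h$ be integers with $0\le d\le t/2$ and $1\le h\le t$. The gadget $G(t,d,h)$ consists of:

- two cliques $X$ and $Y$ of size $t+d$, connected by a $d$-regular bipartite graph;
- an independent set $Z$ of size $t$, with no edges to $X\cup Y$;
- a clique $H$ of $h$ *hubs*, each adjacent to all of $X\cup Y\cup Z$.

It has at most $4t$ non-hubs and at most $5t$ vertices. We use two clusterings of it, and both leave the vertices of $Z$ as singletons.

- To *join* the gadget, use the cluster $X\cup Y\cup H$. Every vertex then has cost at most $t$.
- To *split* it, use the clusters $X\cup H$ and $Y$. Every hub then has cost $2t+d$, and every other vertex has cost at most $d+h$. All costs are at most $3t$.

**Lemma 5.1.** Consider any clustering of a graph that has $G(t,d,h)$ as a component. If a hub of this component has cost at most $2t+d-b$ with $b>0$, then at least $b$ vertices of the component have cost at least $t$.

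*Proof.* Suppose that the hub's cluster contains $x$, $y$ and $z$ vertices of $X$, $Y$ and $Z$. By symmetry, assume $x\ge y$. The hub has cost at least $3t+2d-(x+y+z)$. So $x+y+z\ge t+d+b$, and hence $y+z\ge b$.

Each of the $z$ vertices from $Z$ has cost at least $x+y+z-1\ge t$. Each of the $y$ vertices from $Y$ has cost at least $(t+d-y)+(x-d)\ge t$. ∎

*Proof of the lower bound in Theorem 1.4.* Take $G(t,d,1)$ with $d=\lceil2\epsilon t\rceil$ and $t$ large, and let $\mathcal C$ join it. The first guarantee, applied to $\ell_\infty$, gives the hub cost at most $(2+\epsilon)t$ in $\mathcal E$. By Lemma 5.1, $\mathrm{top}_k(\mathrm{cost}_{\mathcal E})\ge kt$ for $k=\lceil\epsilon t\rceil$. Splitting has top-$k$ cost at most $3t+k(d+1)$. The ratio of these two quantities tends to $1/(2\epsilon)$ as $t\to\infty$. ∎

### 5.2 Top-$k$ Norms

*Proof of Theorem 1.3(a).* Fix $m\ge1$, $\theta\in\{0,4^{-m}\}$ and $1<\alpha<2+\theta$. We construct an instance that needs $m$ clusterings. Let $\eta=(2+\theta-\alpha)/2$ and $B=\lceil72/\eta\rceil$. For each $j\in[m]$, take a gadget $G(t_j,\theta t_j,h_j)$ with
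$$t_j=4^{2m-j}B^{m+1},\qquad h_j=B^j.$$
Let $f_j$ be the top-$h_j$ norm.

Join gadget $j$ and split the others. Non-hubs in split gadgets have cost at most $\theta t_1+B^m\le t_m$. So only the hubs of gadgets $i<j$ have cost above $t_j$, and
$$\mathrm{opt}_{f_j}\le h_jt_j+\sum_{i<j}3h_it_i\le(1+24/B)h_jt_j .$$
Therefore $\alpha\cdot\mathrm{opt}_{f_j}\le(\alpha+\eta)h_jt_j=(2+\theta-\eta)h_jt_j$.

An $\alpha$-approximation for $f_j$ thus gives some hub of gadget $j$ cost at most $(2+\theta-\eta)t_j$. By Lemma 5.1, at least $\eta t_j\ge h_m$ vertices then have cost at least $t_j$. For every $i>j$, the $f_i$-cost of this clustering is at least $h_it_j\ge4h_it_i>\alpha\cdot\mathrm{opt}_{f_i}$. Hence no clustering serves two of the $m$ norms.

For fixed $\alpha<2$, take $\theta=0$, so that the instance has $2^{O(m)}$ vertices. For $\alpha=2$, take $\theta=4^{-m}$, so that it has $2^{O(m^2)}$ vertices. For $\alpha=2+\epsilon$ with $\epsilon<1/4$, take $\theta=4^{-m}$ with the largest $m$ such that $4^{-m}>\epsilon$. ∎

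### 5.3 $\ell_p$ Norms

*Proof of Theorem 1.3(b).* We may assume that $\alpha\in(1,2]$ is rational. Fix $m\ge1$ and let $B=128$. For $j\in[m]$, set
$$\theta_j=\begin{cases}0&\text{if }\alpha<2,\\B^{-3(m-j+1)}&\text{if }\alpha=2,\end{cases}\qquad\eta_j=\frac{2+\theta_j-\alpha}2,\qquad\xi_j=\frac{\eta_j}{B^3}.$$
Let $P_j\ge2$ be the least integer such that
$$(10/\xi_j)^{1/P_j}\le1+\eta_j/8.\tag{9}$$
Define exponents by $p_{m+1}=1$ and $p_j=P_jp_{j+1}$. For each $j\in[m]$, take a gadget $G(t_j,\theta_jt_j,h_j)$ with
$$t_j=TB^{m-j},\qquad h_j=\xi_j^{\,p_{j+1}}t_j,$$
where $T$ is the least positive integer that makes all parameters integral.

We first bound the optimum for $\ell_{p_j}$. Write $s=1/p_j$ and $U_j=t_j^{1+1/p_j}$. Join gadget $j$ and split the others. The gadgets $i\ge j$ have at most $10t_j$ vertices in total, each of cost at most $t_j$. They contribute at most $10^sU_j$ to the norm.

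A gadget $i<j$ contributes at most
$$3t_ih_i^s+(\theta_it_i+h_i)(4t_i)^s\le\big(4\theta_i+7(h_i/t_i)^s\big)t_i^{1+s},$$
where we used $h_i(4t_i)^s\le4t_ih_i^s$. Since $p_{i+1}/p_j\ge2^{j-i-1}\ge j-i$, we have
$$(h_i/t_i)^s\le\xi_i^{\,j-i}\le\eta_jB^{-3(j-i)}.$$
Also $\theta_i\le2\eta_jB^{-3(j-i)}$ and $t_i^{1+s}\le B^{2(j-i)}U_j$. So the gadgets $i<j$ together contribute at most $15\eta_jU_j/(B-1)\le\eta_jU_j/8$.

Using $h_j^st_j=\xi_j^{1/P_j}U_j$ and (9), we conclude that
$$\mathrm{opt}_{\ell_{p_j}}\le10^s(1+\eta_j/8)U_j\le(1+\eta_j/8)^2h_j^st_j\le(1+\eta_j/2)h_j^st_j\le2U_j .$$

An $\alpha$-approximation for $\ell_{p_j}$ therefore gives some hub of gadget $j$ cost at most $\alpha(1+\eta_j/2)t_j\le(2+\theta_j-\eta_j)t_j$. By Lemma 5.1, at least $\eta_jt_j$ vertices have cost at least $t_j$.

Let $i>j$. We have $\eta_j\ge\xi_i^{\,i-j}$, and (9) gives $\xi_i^{1/p_i}\ge1/2$. So the $\ell_{p_i}$-cost of the same clustering is at least
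$$\eta_j^{1/p_i}\,t_j^{1+1/p_i}\ge(B/2)^{i-j}U_i>\alpha\cdot\mathrm{opt}_{\ell_{p_i}}.$$
Hence $m$ clusterings are needed.

It remains to count vertices. For fixed $\alpha<2$, the numbers $\xi_j$ and $P_j$ are constants, so the instance has $2^{2^{O(m)}}$ vertices. For $\alpha=2$, the numbers $1/\xi_j$ and $P_j$ are integers of size $2^{O(m)}$, so it has $2^{2^{O(m^2)}}$ vertices. ∎

### 5.4 Monotone Symmetric Norms

A general symmetric norm can demand joining or splitting at every scale independently.

*Proof of Theorem 1.3(c).* Since $\alpha<1+\sqrt2$, there is a rational $\theta\in(0,1/2)$, close to $\sqrt2-1$, with $\alpha<2+\theta$ and $\alpha\theta<1$. Choose a small rational $\eta\in(0,1)$, and then a small rational $\lambda\in(0,1)$, such that
$$\alpha(1+\lambda)\le2+\theta-\eta,\qquad\alpha(\theta+\lambda+4\lambda/\eta)<1.\tag{10}$$
Let $T$ be a common denominator of $\theta,\eta,\lambda$, and let $B=1+\lceil15/\lambda^2\rceil$.

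For $j\in[m]$, *level* $j$ consists of $B^{3j}$ copies of $G(t_j,\theta t_j,\lambda t_j)$, where $t_j=TB^{m-j}$. Write $\mu_j=B^{3j}t_j$. The instance has $2^{O(m)}$ vertices.

For $J\subseteq[m]$, let $c_J$ be the disagreement vector obtained by joining the gadgets at the levels in $J$ and splitting the rest. Define the monotone symmetric norm
$$f_J(x)=\max_{k\in[n]}\frac{\mathrm{top}_k(x)}{\mathrm{top}_k(c_J)}.$$
Then $\mathrm{opt}_{f_J}\le1$. We show that no clustering is $\alpha$-approximate for two of these $2^m$ norms, which proves the theorem.

Suppose that $\mathcal E$ is $\alpha$-approximate for both $f_J$ and $f_{J'}$, where $j\in J\setminus J'$. In each of $c_J$ and $c_{J'}$, the vertices at levels $i>j$ have cost at most $3t_j/B\le\lambda t_j$. The levels $i<j$ have total cost at most
$$\sum_{i<j}15\mu_it_i\le\frac{15\mu_jt_j}{B-1}\le\lambda^2\mu_jt_j.$$
Let $k=\lambda\mu_j$, the number of hubs at level $j$, and let $k'=\eta\mu_j$. Then
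$$\mathrm{top}_k(c_J)\le(1+\lambda)kt_j,$$
$$\mathrm{top}_{k'}(c_{J'})\le(\theta+\lambda)k't_j+3kt_j+\lambda^2\mu_jt_j\le(\theta+\lambda+4\lambda/\eta)k't_j.$$

By the first bound and (10), the hubs at level $j$ have average cost at most $(2+\theta-\eta)t_j$ in $\mathcal E$. In each copy at level $j$, let $b$ be $(2+\theta)t_j$ minus the smallest cost of a hub. These values sum to at least $\eta t_jB^{3j}=k'$. Applying Lemma 5.1 to the copies with $b>0$, we find at least $k'$ vertices of cost at least $t_j$.

Thus $\mathrm{top}_{k'}(\mathrm{cost}_{\mathcal E})\ge k't_j>\alpha\cdot\mathrm{top}_{k'}(c_{J'})$, by the second bound and (10). This contradicts $f_{J'}(\mathrm{cost}_{\mathcal E})\le\alpha$. ∎
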